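\documentclass[11pt]{article}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage[authoryear,round]{natbib}
\usepackage{fullpage}
\usepackage{microtype}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{claim}[theorem]{Claim}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem*{example}{Example}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\FF}{\mathbb{F}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\hT}{\widehat\Theta}
\newcommand{\hA}{\widehat A}
\newcommand{\hB}{\widehat B}
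\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\rank}{rank}

\title{Multivariable Self-Tuning Needs No Safeguards}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The simplest way to control an unknown linear system is to fit a predictor by least squares, choose the input whose predicted effect is on target, and repeat. This greedy learner, the self-tuning regulator, dates from the 1970s. It inverts an estimated input gain in every round, and nothing stops that estimate from coming close to singular. Classical guarantees therefore assume that the gain is known, alter its estimate, or add exploration. For a scalar gain, these safeguards were recently shown to be unnecessary. We settle the multivariable problem, with an unknown gain matrix and an arbitrary known input delay. For every square minimum-phase ARX system driven by independent sub-Gaussian noise with a bounded density, and for every bounded reference, the unmodified regulator is almost surely stable and has regret $O(\log T)$. It also identifies all parameters of its predictor, including the gain matrix, with no coprimeness or excitation condition. The proof has two main parts. An algebraic argument shows that the estimated gain cannot approach the singular matrices faster than polynomially. An occupation-time bound for determinants shows that the learner's own estimation error excites every input direction.
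\end{abstract}

\section{Introduction}

A learner that controls a system collects its own training data. If it always does what its current model recommends, it may never see the data that would correct the model. Algorithms with regret guarantees usually protect themselves against this possibility by injecting noise, acting optimistically, or confining their estimates to a set known to be safe.

The \emph{self-tuning regulator} takes none of these precautions. It regresses future outputs on recent inputs and outputs, and it picks the input that makes the predicted output equal to a reference. \citet{astrom1973} introduced the method for scalar systems with an input delay, and \citet{borisson1979} extended it to several inputs and outputs. Computing the input requires the inverse of the \emph{gain}, the coefficient of the current input. When the gain is learned along with everything else, a nearly singular estimate can produce an enormous input. Does plain least squares nevertheless learn to control the system? \citet{liu2026} recently gave a positive answer for a scalar gain. To our knowledge, the question has remained open for a gain matrix, even with two inputs and unit delay.

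Two difficulties are specific to matrices. First, one large input reveals a scalar gain, but it reveals a matrix only in one direction. The estimate may then become singular in another direction, and ever larger bursts may follow one another. Second, it no longer suffices that the controller fluctuates. Its fluctuations must reach every input direction, after passing through an inverse gain estimate that itself depends on the data. We overcome both difficulties.

\begin{itemize}
\item Our main result, Theorem~\ref{thm:main}, covers any number of inputs, any delay, every minimum-phase system, and every bounded deterministic reference. Almost surely, the unmodified regulator is stable, attains the minimum tracking variance, and has regret $O(\log T)$.

\item The regulator explores without trying to. The smallest eigenvalue of its design matrix is at least of order $\log T$, and its squared parameter error is $O(\log\log T/\log T)$. The eigenvalue bound is tight for the zero reference.

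\item The inverse of the estimated gain is polynomially bounded in the time and the size of past data (Proposition~\ref{prop:gain}). This rules out a cascade of bursts.

\item For unit delay, we find the exact leading term of the regret for every reference (Corollary~\ref{cor:law}).
\end{itemize}

\subsection{Related work}

The first global convergence results for self-tuning control use stochastic gradient updates in place of least squares \citep{goodwin1981}. Under regulation, those estimates converge to a random multiple of the true parameter \citep{becker1985}. \citet{lai1987} obtain logarithmic regret with occasional probing. For Gaussian noise, \citet{kumar1990} analyzes least squares by a Bayesian embedding, which leaves out an unspecified null set of systems. \citet{guo1991} prove stability and optimality when the gain is known or its estimate is modified, and they allow matrix gains. \citet{guo1995} establishes logarithm laws for the regret, and \citet{ren1994} extend the Guo--Chen analysis to general delay. For multivariable systems whose gain is the identity, \citet{bercu2008,bercu2009} prove consistency under a controllability condition or with added excitation. Finite-time guarantees rely on deliberate exploration, both for minimum variance control \citep{singh2023} and for linear quadratic control \citep{abbasi2011lq,simchowitz2020}.

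The closest work is that of \citet{liu2026}, who treats the unmodified regulator with an unknown scalar gain. Liu derives a logarithmic lower bound on the information from a least-squares energy identity and deduces consistency of the gain estimate without presupposing stability. We also pass from logarithmic information to consistency, but obtain the information bound by a different argument. In the scalar case, Liu's error bound of $O(\log\log\log T/\log T)$ is sharper than ours. That adaptive designs can identify a slope from only logarithmic information goes back to \citet{lai1981}.

We draw on several standard tools: the least-squares energy argument of \citet{lai1982}, the self-normalized inequality of \citet{abbasi2011}, small-ball lower bounds for dependent designs in the style of \citet{simchowitz2018}, and a discrete form of the occupation-time estimates used for diffusions \citep{krylov1980}.

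\section{Preliminaries}

Inputs $u_t$, outputs $y_t$, and noise $w_t$ take values in $\R^m$. For $t\ge1$, they obey the ARX model
\begin{equation}
\label{eq:plant}
y_t=\sum_{i=1}^pA_iy_{t-i}+\sum_{j=0}^qB_ju_{t-k-j}+w_t\,,
\end{equation}
with deterministic initial conditions. The learner knows the delay $k\ge1$ and the order bounds $p\ge1$ and $q\ge0$. It knows none of the coefficients. Let $A(z)=I-\sum_iA_iz^i$ and $B(z)=\sum_jB_jz^j$. We make three assumptions throughout.
\begin{enumerate}
\item[(A1)] The system is minimum phase: $\det B(z)\ne0$ for $|z|\le1$. In particular, the gain $B_0$ is invertible.
\item[(A2)] The $w_t$ are i.i.d., centered, and sub-Gaussian, and they have a bounded density. We denote their covariance by $\Sigma$.
\item[(A3)] The reference $r_t$, which is the target for $y_{t+k}$, is deterministic and bounded.
\end{enumerate}
The system may be unstable in open loop, and its orders may be overspecified. Let $\cF_t=\sigma(w_1,\dots,w_t)$.

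\paragraph{Predictor.}
Let $F(z)=\sum_{i<k}F_iz^i$ consist of the first $k$ terms of the power series $A(z)^{-1}$, so that $F_0=I$. The polynomial $I-F(z)A(z)$ is divisible by $z^k$. Applying the filter $F$ to \eqref{eq:plant} therefore gives, for $t\ge0$,
\begin{equation}
\label{eq:predictor}
y_{t+k}=\Theta^\top\phi_t+\eps_t,
\qquad
\eps_t=\sum_{i<k}F_iw_{t+k-i}\,,
\end{equation}
where $\phi_t=(y_t,\dots,y_{t-p+1},u_t,\dots,u_{t-k-q+1})\in\R^d$ and $d=m(p+q+k)$. Let $E,U\in\R^{d\times m}$ be the coordinate embeddings of the blocks $y_t$ and $u_t$. Then $\Theta^\top U=B_0$.

\paragraph{Self-tuning regulator.}
Fix $G_0\succ0$ and any $\Theta_0$ for which $\Theta_0^\top U$ is invertible. The least-squares estimate from the first $t$ pairs is
\[
\Theta_t=P_t\Bigl(G_0\Theta_0+\sum_{s<t}\phi_sy_{s+k}^\top\Bigr),
\qquad
G_t=G_0+\sum_{s<t}\phi_s\phi_s^\top,
\qquad
P_t=G_t^{-1}\,.
\]
Sums over time start at zero, so $\Theta_t=\Theta_0$ and $G_t=G_0$ for $t\le0$. The most recent estimate available at time $t$ is $\hT_t=\Theta_{t-k+1}$. Its gain is $\hB_t=\hT_t^\top U$.

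\begin{definition}
The self-tuning regulator chooses $u_t$ to solve $\hT_t^\top\phi_t=r_t$. Its regret is
\[
R_T=\sum_{t<T}\|v_t\|^2,
\qquad
v_t=y_{t+k}-r_t-\eps_t=(\Theta-\hT_t)^\top\phi_t\,.
\]
\end{definition}

No controller can predict $\eps_t$ at time $t$, and one that knows $\Theta$ achieves $v_t=0$. For $t\ge k$, the estimate satisfies
\begin{equation}
\label{eq:update}
\hT_t=\hT_{t-1}+g_t\eta_t^\top,
\qquad
g_t=P_{t-k+1}\phi_{t-k},
\qquad
\eta_t=y_t-\hT_{t-1}^\top\phi_{t-k}\,.
\end{equation}
Both $g_t$ and $\eta_t-w_t$ are $\cF_{t-1}$-measurable. Given $\cF_{t-1}$, the determinant of $\hB_t$ is a polynomial in $\eta_t$ with constant term $\det\hB_{t-1}$. By induction, every $\hB_t$ is invertible almost surely, and the regulator is well defined.

\begin{example}[Swapped inputs]
Suppose $m=2$ and the learner starts from $\hB_0=I$, while in truth each input drives the other output. Then $\det B_0<0$, and no connected set of invertible matrices contains both $\hB_0$ and $B_0$. To succeed, the estimate has to jump across the singular matrices.
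\end{example}

\paragraph{Conventions.}
Statements about trajectories hold almost surely, and ``large'' means beyond a finite random threshold. The positive constants $c$ and $C$ are deterministic and may change from line to line. They depend on the system, the noise law, the bound on the reference, and the initial data. Constants in $O(\cdot)$ may be random. We write $\|\cdot\|$ for Euclidean and operator norms. By (A2), $\max_{t\le T}\|w_t\|\le C\sqrt{\log T}$ for large $T$.

\paragraph{Martingale bounds.}
Fix $i\ge1$ and $\theta>0$. Let vectors $a_s$ and scalars $\beta_s\in[0,1]$ be $\cF_s$-measurable. Ville's inequality for exponential supermartingales gives, with probability $1-\delta$ and for all $t$,
\begin{equation}
\label{eq:ville}
\sum_{s<t}a_s^\top w_{s+i}\le\theta\sum_{s<t}\|a_s\|^2+\frac C\theta\log\frac2\delta,
\qquad
\sum_{s<t}\beta_s\|w_{s+i}\|^2\le C\sum_{s<t}\beta_s+C\log\frac2\delta\,.
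\end{equation}
Next, fix a deterministic $W\succ0$ and let $W_t=W+\sum_{s<t}\phi_s\phi_s^\top$. Apply Theorem~1 of \citet{abbasi2011} to each coordinate of each of the $k$ terms of $\eps_s$. With probability $1-\delta$ and for all $t$,
\begin{equation}
\label{eq:selfnorm}
\Bigl\|W_t^{-1/2}\sum_{s<t}\phi_s\eps_s^\top\Bigr\|^2
\le C\log\frac{\det W_t}{\det W}+C\log\frac2\delta\,.
\end{equation}

\section{Small regret keeps the weighted error small}
\label{sec:ls}

We begin by separating the part of the data that depends on the learner from the part that does not. By \eqref{eq:plant}, there is a fixed matrix $S$ with
\begin{equation}
\label{eq:shift}
\phi_t=S\phi_{t-1}+Ew_t+Uu_t\,.
\end{equation}
Set $D=UB_0^{-1}$, $\cA=(I-D\Theta^\top)S$, and $K=(I-D\Theta^\top)E$. Since $E^\top K=I$, we have $K^\top K\succeq I$.

\begin{claim}[Closed loop]
\label{claim:loop}
For $t\ge1$,
\begin{equation}
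\label{eq:loop}
\phi_t=\cA\phi_{t-1}+Kw_t+D(r_t+v_t)\,.
\end{equation}
The spectral radius of $\cA$ is less than one, and the columns of $\cA^iK$ and $\cA^iD$, $0\le i<d$, together span $\R^d$.
\end{claim}

\begin{proof}
Multiply \eqref{eq:shift} by $I-D\Theta^\top$, which annihilates $U$, and use $\Theta^\top\phi_t=r_t+v_t$. This gives \eqref{eq:loop}.

Any orbit $\phi_t=\cA^t\phi_0$ is a noiseless trajectory of the system, and $\Theta^\top\phi_t=0$ for $t\ge1$. By \eqref{eq:predictor}, its outputs vanish after time $k$. Its inputs then eventually solve $\sum_jB_ju_{t-j}=0$, so they tend to zero by (A1). Hence $\cA^t\to0$.

Finally, start \eqref{eq:shift} at zero and treat $w_t$ and $u_t$ as free. We can prescribe every output and input, so we can reach any $\phi_d$. By \eqref{eq:loop}, with $\Theta^\top\phi_t$ in place of $r_t+v_t$, this vector lies in the stated span.
\end{proof}

Fix a norm $|\cdot|$ on $\R^d$ and $\rho<1$ with $|\cA x|\le\rho|x|$. Then
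\begin{equation}
\label{eq:contract}
|\phi_t|\le\rho|\phi_{t-1}|+C\bigl(1+\|w_t\|+\|v_t\|\bigr)\,.
\end{equation}
We measure the size of the data by
\[
X_T=\max\{1,|\phi_0|,\dots,|\phi_T|\},
\qquad
L_T=\log\bigl((T+2)X_T\bigr)\,.
\]
We also need the leverage, the prediction error, and the weighted estimation error:
\[
\lambda_t=\phi_t^\top P_t\phi_t,
\quad
\gamma_t=\frac{\lambda_t}{1+\lambda_t},
\quad
e_t=(\Theta-\Theta_t)^\top\phi_t,
\quad
V_t=\tr\bigl[(\Theta_t-\Theta)^\top G_t(\Theta_t-\Theta)\bigr]\,.
\]
Recall the rank-one update formulas $P_{t+1}\phi_t=P_t\phi_t/(1+\lambda_t)$ and $\det G_{t+1}=(1+\lambda_t)\det G_t$, the inequality $P_t\preceq(1+\lambda_t)P_{t+1}$, and the recursion $\Theta_{t+1}=\Theta_t+P_{t+1}\phi_t(e_t+\eps_t)^\top$.

\begin{claim}[Energy bound]
\label{claim:energy}
For large $T$,
\[
\max_{t\le T+1}V_t+\sum_{t\le T}\Bigl(\gamma_t+\gamma_t\|\eps_t\|^2+\frac{\|e_t\|^2}{1+\lambda_t}\Bigr)\le CL_T,
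\qquad
R_{T+1}\le CX_T^2L_T^2\,.
\]
\end{claim}

\begin{proof}
We have $\sum_{t\le T}\gamma_t\le\log(\det G_{T+1}/\det G_0)\le CL_T$. Let $a_t=\sqrt{\gamma_t}\|\eps_t\|$. By \eqref{eq:ville}, also $\sum_{t\le T}a_t^2\le CL_T$. Expanding the recursion for $\Theta_t$ gives
\begin{equation}
\label{eq:energy}
V_{t+1}+\frac{\|e_t\|^2}{1+\lambda_t}=V_t+\gamma_t\|\eps_t\|^2-\frac{2e_t^\top\eps_t}{1+\lambda_t}\,.
\end{equation}
Because of the delay, $e_t$ need not be $\cF_t$-measurable. However,
\begin{equation}
\label{eq:error}
\Theta_t-\Theta=P_t\Bigl(G_0(\Theta_0-\Theta)+\sum_{s<t}\phi_s\eps_s^\top\Bigr)\,,
\end{equation}
so $\bar e_t=e_t+\sum_{t-k<s<t}(\phi_t^\top P_t\phi_s)\eps_s$ is. For $s<t$ we have $\phi_s^\top P_t\phi_s\le\gamma_s$, and hence
\[
\|e_t-\bar e_t\|\le\sqrt{\lambda_t}\sum_{t-k<s<t}a_s\,.
\]
Both $\|e_t-\bar e_t\|^2/(1+\lambda_t)$ and $|(e_t-\bar e_t)^\top\eps_t|/(1+\lambda_t)$ therefore sum to at most $C\sum_{t\le T}a_t^2$. By \eqref{eq:ville}, uniformly in $t$,
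\[
-\sum_{s<t}\frac{2\bar e_s^\top\eps_s}{1+\lambda_s}\le\frac14\sum_{s<t}\frac{\|\bar e_s\|^2}{1+\lambda_s}+O(1)\,.
\]
Summing \eqref{eq:energy} and using $\|\bar e_s\|^2\le2\|e_s\|^2+2\|e_s-\bar e_s\|^2$ proves the first bound.

For the second, let $\lambda_t'=\phi_t^\top P_{t-k+1}\phi_t$. By Cauchy--Schwarz, for $t\le T$,
\begin{equation}
\label{eq:v-leverage}
\|v_t\|^2\le V_{t-k+1}\lambda_t'\le CL_T\lambda_t'\,.
\end{equation}
Moreover, $\lambda'_t\le(1+\lambda'_t)\log(1+\lambda_t')\le CX_T^2\log(\det G_{t+1}/\det G_{t-k+1})$. These logarithms sum to at most $CL_T$.
\end{proof}

The bound $V_T\le CL_T$ is too weak for us, because some directions will receive only logarithmic information. To improve it, use \eqref{eq:loop} to write $\phi_t=\phi_t^w+\phi_t^r+\phi_t^v$, where
\[
\phi_t^w=\sum_{i<t}\cA^iKw_{t-i},
\qquad
\phi_t^r=\cA^t\phi_0+\sum_{i<t}\cA^iDr_{t-i},
\qquad
\phi_t^v=\sum_{i<t}\cA^iDv_{t-i}\,.
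\]
The sequence $\phi^r_t$ is deterministic and bounded. The sum $\phi_t^\circ=\phi_t^w+\phi_t^r$ is unaffected by learning, and $\sum_{s<t}\|\phi_s^v\|^2\le CR_t$. Let $\Pi$ be the orthogonal projection onto the span of the columns of all $\cA^iK$. Define the deterministic matrices
\[
\Gamma_t=I+t\Pi+\sum_{s<t}\phi_s^r(\phi_s^r)^\top\,.
\]

\begin{proposition}[Comparison with a deterministic design]
\label{prop:design}
For large $t$,
\begin{equation}
\label{eq:design}
G_t\preceq C(\Gamma_t+R_tI),
\qquad
\Gamma_t\preceq C(G_t+R_tI)\,,
\end{equation}
and
\begin{equation}
\label{eq:V}
V_t\le C\log(2+R_t)+C\log\log t\,.
\end{equation}
\end{proposition}

\begin{proof}
Let $t_j$ be the first time with $\det\Gamma_t\ge2^j$. The increments of $\Gamma_t$ are bounded, so $j\le C\log(t_j+2)$ and $\det\Gamma_{t_{j+1}}\le C\det\Gamma_{t_j}$. As $\Gamma_t$ is increasing, the latter implies $\Gamma_{t_{j+1}}\preceq C\Gamma_{t_j}$.

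We first compare $G_t^\circ=I+\sum_{s<t}\phi_s^\circ(\phi_s^\circ)^\top$ with $\Gamma_t$. The vectors $\phi_s^w$ lie in the range of $\Pi$. By the ergodic theorem, $t^{-1}\sum_{s<t}\phi_s^w(\phi_s^w)^\top$ converges to a matrix that is positive definite on this range. The cross term is controlled by
\[
Q_t=\sum_{s<t}\phi_s^w(\phi_s^r)^\top\Gamma_t^{-1/2}\,.
\]
Since $\sum_{s<t}\|\Gamma_t^{-1/2}\phi_s^r\|^2\le d$, lag $i$ of the noise contributes at most $C\|\cA^i\|$ to the $L^2$ norm of $Q_t$. Thus $\E\|Q_t\|^2\le C$, and $\|Q_{t_j}\|\le j$ for large $j$ by Borel--Cantelli. At $t=t_j$, every $\psi$ then satisfies
\[
\Bigl|\sum_{s<t}(\psi^\top\phi_s^w)(\psi^\top\phi_s^r)\Bigr|
\le j\|\Pi\psi\|\,\|\Gamma_t^{1/2}\psi\|
\le\frac{j}{\sqrt{t_j}}\,\psi^\top\Gamma_t\psi\,.
\]
Hence $c\Gamma_t\preceq G_t^\circ\preceq C\Gamma_t$ at $t=t_j$ for large $j$, and by monotonicity at all large $t$. Adding or subtracting $\phi^v_s$ gives \eqref{eq:design}.

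Now apply \eqref{eq:selfnorm} with $W=\Gamma_{t_j}/h$ and $\delta=(jh)^{-2}$ for all integers $j,h\ge2$. Only finitely many of these bounds fail. For large $t\in[t_j,t_{j+1})$, take $h=\lceil C(2+R_t)\rceil$. By \eqref{eq:design}, $W\preceq G_t$ and $W_t\preceq2G_t\preceq Ch^2W$. Therefore
\[
\Bigl\|P_t^{1/2}\sum_{s<t}\phi_s\eps_s^\top\Bigr\|^2\le C\log h+C\log j\,,
\]
and \eqref{eq:V} follows from \eqref{eq:error}.
\end{proof}

\section{Bursts cannot cascade}
\label{sec:bursts}

Proposition~\ref{prop:design} is useful only while the regret is small. So far, nothing limits the size of even a single input. The concern is that $\hB_t$ might creep toward a singular matrix while the inputs stay moderate, and then cause a burst of arbitrary size. We show that this is algebraically incompatible with the control equation.

\subsection{A polynomial bound on the inverse gain}

\begin{proposition}[Polynomial invertibility]
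\label{prop:gain}
There is a finite random $\kappa$ such that, for all $t\ge1$,
\[
\|\hB_t^{-1}\|+|\phi_t|\le\bigl((t+2)X_{t-1}\bigr)^\kappa\,.
\]
\end{proposition}

The proof treats superpolynomially small quantities as zero. Formally, it works in a field of asymptotic numbers \citep{lightstone1975}, which we construct along the way. In this field, fresh noise behaves like a vector of indeterminates.

\begin{proof}
By Claim~\ref{claim:energy} and \eqref{eq:shift}, both $\hT_t$ and $\phi_t-Uu_t$ are bounded by a power of $(t+2)X_{t-1}$. It therefore suffices to bound $1/|\det\hB_t|$ by such a power for large $t$.

\emph{Step 1: Fresh noise is generic.}
Let $a_t$ list the entries of
\[
S,\quad r_t,\quad \hT_{t-1},\quad \phi_{t-1},\quad \phi_{t-k},\quad P_{t-k},\quad P_{t-k+1}\,.
\]
This vector is $\cF_{t-1}$-measurable. By the inequality of \citet{brudnyi1973}, a polynomial $f\neq0$ of degree at most $\ell$ satisfies $|f|\le\tau$ on at most a fraction $4m(\tau/\sup|f|)^{1/\ell}$ of any ball in $\R^m$, where the supremum is over that ball. Apply this to the ball of radius $t$, and use (A2) and Borel--Cantelli. We find that, almost surely, for every integer polynomial $Q(a,w)$ there is an $N$ such that
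\begin{equation}
\label{eq:generic}
|Q(a_t,w_t)|\ge t^{-N}\cdot\bigl(\text{largest absolute coefficient of }Q(a_t,\cdot)\bigr)
\qquad\text{for large }t\,.
\end{equation}

Fix a sample path with this property, and suppose that the proposition fails on it. Then there are times $t_j\to\infty$ with $|\det\hB_{t_j}|\le H_j^{-j}$, where $H_j=(t_j+2)X_{t_j-1}$. Fix a nonprincipal ultrafilter on the indices $j$. Call a real sequence $(x_j)$ \emph{moderate} if, for some $N$, the set $\{j:|x_j|\le H_j^N\}$ belongs to the ultrafilter. Call it \emph{negligible} if, for every $N$, the set $\{j:|x_j|\le H_j^{-N}\}$ does. A moderate sequence that is not negligible has a moderate reciprocal on a set in the ultrafilter. So the moderate sequences modulo the negligible ones form a field $\FF$.

For the rest of the proof, a subscript $i\le0$ denotes the class in $\FF$ of the corresponding quantity at the times $t_j+i$. The quantities $a_i,w_i,g_i,\eta_i,\hT_i$ are moderate for $i\le0$, and so is $\phi_i$ for $i\le-1$. All polynomial identities among them remain valid, and $\det\hB_0=0$. Let $\FF_i$ be the subfield generated by $a_i$. After clearing denominators, \eqref{eq:generic} says that the coordinates of $w_i$ are algebraically independent over $\FF_i$. The same holds for $\eta_i$, because $\eta_i-w_i\in\FF_i^m$.

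\emph{Step 2: The kernel of the gain settles.}
By \eqref{eq:update}, $\hB_i=\hB_{i-1}+\eta_ig_i^\top U$. Thus $\det\hB_i$ is a polynomial in $\eta_i$ over $\FF_i$ with constant term $\det\hB_{i-1}$. Going backward from $i=0$, every $\hB_i$ is singular. The range of $\hB_{i-1}$ is then a proper subspace defined over $\FF_i$, so it does not contain $\eta_i$. Hence
\[
\ker\hB_i=\ker\hB_{i-1}\cap\ker(g_i^\top U)\,.
\]
The kernel can shrink at most $m-1$ times. So there is a run of steps $i=i_0,\dots,i_0+k\le-1$ at which it does not shrink. At each of these steps, $g_i^\top U=\beta_i^\top\hB_{i-1}$ for some $\beta_i\in\FF_i^m$.

\emph{Step 3: The control equation forces more degeneracy.}
Fix a step $i$ of the run. Let $\hA_i=\hT_i^\top E$ and $s_i=g_i^\top\phi_i$. Write $\phi_i=\bar\phi+E\eta_i+Uu_i$ with $\bar\phi\in\FF_i^d$, and let $x=\hT_{i-1}^\top\bar\phi-r_i\in\FF_i^m$. The equation $\hT_i^\top\phi_i=r_i$ reads
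\[
x+\hA_{i-1}\eta_i+\hB_{i-1}u_i+s_i\eta_i=0\,.
\]
Let $\nu\in\FF_i^m$ be any nonzero left null vector of $\hB_{i-1}$. Multiplying by $\nu^\top$ and by $\beta_i^\top$, and using $\beta_i^\top\hB_{i-1}u_i=s_i-g_i^\top\bar\phi-g_i^\top E\eta_i$, we get
\begin{align}
s_i\,\nu^\top\eta_i&=-\nu^\top(x+\hA_{i-1}\eta_i)\,,\label{eq:alg1}\\
s_i\,(1+\beta_i^\top\eta_i)&=g_i^\top\bar\phi-\beta_i^\top x+(g_i^\top E-\beta_i^\top\hA_{i-1})\eta_i\,.\label{eq:alg2}
\end{align}
Eliminate $s_i$. In the polynomial ring $\FF_i[\eta_i]$, the prime $\nu^\top\eta_i$ divides the product of $\nu^\top(x+\hA_{i-1}\eta_i)$ and $1+\beta_i^\top\eta_i$. It does not divide the second factor. So it divides the first, which has degree at most one, and \eqref{eq:alg1} shows that $s_i\in\FF_i$. We may now compare linear terms in \eqref{eq:alg1} and \eqref{eq:alg2}:
\[
\nu^\top(\hA_{i-1}+s_iI)=0,
\qquad
g_i^\top E=\beta_i^\top(\hA_{i-1}+s_iI)\,.
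\]
The first identity says that the range of $\hA_{i-1}+s_iI$ lies in that of $\hB_{i-1}$. With $W_i(s)=[\hA_i+sI,\ \hB_i]$, the second gives
\begin{equation}
\label{eq:alg3}
g_i^\top[E,U]=\beta_i^\top W_{i-1}(s_i),
\qquad
W_i(s_i)=(I+\eta_i\beta_i^\top)\,W_{i-1}(s_i)\,.
\end{equation}
Consequently, the range of $\hA_i+s_iI$ lies in that of $\hB_i$. If $i+1$ is also in the run, so does the range of $\hA_i+s_{i+1}I$. Since $\hB_i$ is singular, this forces $s_{i+1}=s_i$. Call the common value $s$.

\emph{Step 4: Contradiction.}
The $m\times2m$ matrix $W_{i_0-1}(s)$ has entries in $\FF_{i_0}$ and rank at most $m-1$. Its kernel has dimension at least $m+1$. So the kernel contains a nonzero $z\in\FF_{i_0}^{2m}$ for which $\psi=P_{i_0-k}[E,U]z$ satisfies $U^\top\psi=0$. By \eqref{eq:alg3}, $g_i^\top[E,U]z=0$ throughout the run. Since
\[
P_{i-k}-P_{i-k+1}=P_{i-k}\phi_{i-k}g_i^\top\,,
\]
it follows that $P_{i-k+1}[E,U]z=\psi$ throughout the run. At the last step, $i=i_0+k$, we obtain
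\[
0=g_{i_0+k}^\top[E,U]z=\psi^\top\phi_{i_0}=\psi^\top S\phi_{i_0-1}+\psi^\top Ew_{i_0}\,.
\]
Algebraic independence gives $E^\top\psi=0$. Thus $[E,U]^\top P_{i_0-k}[E,U]z=0$. But the real matrices $[E,U]^\top P_t[E,U]$ are at least $I/\|G_t\|$, so this matrix has a moderate inverse. Hence $z=0$, a contradiction.
\end{proof}

\subsection{Calm horizons exist}

A burst of polynomial size can still ruin the regret. The next step is to show that bursts are so rare that there are horizons at which all of them lie far in the past. Set
\[
\omega=2d\,(2^{m+1}+1),
\qquad
\alpha=\frac1{2\omega+2}\,.
\]

\begin{definition}
A horizon $T$ is \emph{calm} if $\log X_T\le(\log T)^\alpha$.
\end{definition}

\begin{proposition}[Calm horizons]
\label{prop:calm}
There are infinitely many calm horizons.
\end{proposition}

\begin{proof}
Fix a large $T$ and write $L=L_T$. Call $t\in[1,T]$ a \emph{burst} if $|\phi_t|>\max\{L^2,|\phi_{t-1}|\}$. At a burst, \eqref{eq:contract} gives $\|v_t\|\ge c|\phi_t|$, and then \eqref{eq:v-leverage} gives $\lambda_t'\ge c|\phi_t|^2/L$.

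Consider the potential $\Phi(G)=\det(I+L^5G^{-1})$. It is decreasing in $G$ and at least one, and $\Phi(G_0)\le L^{6d}$. Since $G_{t+1}\succeq G_{t-k+1}+\phi_t\phi_t^\top$, at a burst we have
\[
\frac{\Phi(G_{t+1})}{\Phi(G_{t-k+1})}
\le\frac{1+\phi_t^\top(G_{t-k+1}+L^5I)^{-1}\phi_t}{1+\lambda_t'}
\le\frac{C|\phi_t|^2/L^4}{c|\phi_t|^2/L}
\le L^{-2}\,.
\]
So each residue class modulo $k$ contains at most $3d$ bursts, and there are at most $3dk$ in all.

The quantity $\max\{L^2,X_t\}$ starts at $L^2$ and increases only at bursts. Applying Proposition~\ref{prop:gain} at each burst gives
\[
\log X_t=O\bigl(\log(t+2)+\log L\bigr)
\qquad\text{uniformly in }t\le T\,.
\]
Taking $t=T$ shows that $L=O(\log T)$. Now let $T_j=\lfloor\exp((\log T)^{(\alpha/2)^j})\rfloor$ for $0\le j\le3dk+1$. One of the intervals $(T_{j+1},T_j]$ contains no burst. For this $j$,
\[
\log X_{T_j}=O(\log T_{j+1}+\log\log T)=O\bigl((\log T_j)^{\alpha/2}\bigr)\,.
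\]
Hence $T_j$ is calm, and $T_j\ge T_{3dk+1}\to\infty$ as $T\to\infty$.
\end{proof}

\section{Estimation error excites every direction}
\label{sec:excitation}

A controller that knows $\Theta$ responds to the noise $w_t$ in a fixed way, so the noise tells it nothing about the kernel of $\Pi$. The learner's response is slightly off. The discrepancy is measured by the $m\times m$ matrix
\[
Z_t=\hT_t^\top K\,,
\]
which vanishes at the true parameter. We show that, at a calm horizon, all singular values of $Z_t$ have been roughly of size $t^{-1/2}$ for a good share of the time. Summing their squares yields logarithmic information.

Throughout this section, $T$ is large and calm. By Claim~\ref{claim:energy}, $L_T\le2\log T$ and $\log(2+R_{T+1})\le3(\log T)^\alpha$. Let $n=\lfloor T^{1/4}\rfloor$ and $\Lambda=\exp(\sqrt{\log T})$, so that $R_{T+1}=o(\Lambda)$ and $\Lambda=o(n)$. By \eqref{eq:design},
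\begin{equation}
\label{eq:sandwich}
ct\,\Pi\preceq G_t+\Lambda I\preceq Ct\,I
\qquad\text{for }n/2\le t\le T\,.
\end{equation}
Let $b\le\log T$ be any positive integer such that $\|\hB_t\|\le b$ for $n/2\le t\le T$. Constants do not depend on $b$.

\subsection{Typical rounds}

Let $\mu$ be the probability measure on $\cI=\{n,\dots,n^2-1\}$ with weights proportional to $1/t$. The normalizing constant is of order $\log T$.

\begin{definition}
An inequality holds \emph{for most $t$} if, for every $a>0$, its constants can be chosen so that, for all large calm $T$, it fails on a set of $\mu$-measure at most $a$. If the inequality involves a parameter, then the exceptional set may depend on the parameter, but the constants and the threshold on $T$ may not.
\end{definition}

This notion is preserved by finite conjunctions and by bounded shifts of time. We have two ways to establish it. The first is Markov's inequality: if $x_t\ge0$ and $\sum_{t\in\cI}x_t\le x$, then $x_t\le Cx/(t\log T)$ for most $t$. The second is the following claim.

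\begin{claim}[Small balls]
\label{claim:smallball}
Fix $\ell\ge1$. Let vectors $a_t$ and matrices $J_{t,0},\dots,J_{t,\ell-1}$ be $\cF_{t-\ell}$-measurable. Then
\[
\Bigl\|a_t+\sum_{j<\ell}J_{t,j}w_{t-j}\Bigr\|\ge c\max_{j<\ell}\|J_{t,j}\|
\qquad\text{for most }t\,.
\]
The coefficients may depend on $T$ and on a deterministic parameter that takes at most $T^C$ values.
\end{claim}

\begin{proof}
Since $w_1$ has a bounded density, $\Pr\{|\nu^\top w_1+x|\le c\}\to0$ as $c\to0$, uniformly over unit vectors $\nu$ and $x\in\R$. Project onto the top left singular vector of the largest $J_{t,j}$ and condition on the other noise terms. For small $c$, the inequality then fails with probability at most $a/2$ given $\cF_{t-\ell}$. Center the failure indicators by these conditional probabilities and weight them by $1/t$. On each residue class modulo $\ell$ they are martingale differences, and $\sum_{t\in\cI}t^{-2}\le2/n$. By Azuma's inequality, their sum exceeds one with probability at most $\ell e^{-cn}$. A union bound and Borel--Cantelli finish the proof.
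\end{proof}

Define $\pi_t=\tr(K^\top P_tK)$ and $q_t=K^\top P_{t+1}\phi_t$. The sequence $\pi_t$ is decreasing, and $\pi_t\ge c/t$ for $n/2\le t\le T$ by \eqref{eq:sandwich}. By Cauchy--Schwarz,
\begin{equation}
\label{eq:q}
\|q_t\|^2\le\frac{\pi_t\gamma_t}{1+\lambda_t}\,.
\end{equation}
Substituting \eqref{eq:loop} into the control equation gives
\begin{equation}
\label{eq:response}
Z_{t-1}w_t+\hB_{t-1}B_0^{-1}v_t+x_t=-(\hT_t-\hT_{t-1})^\top\phi_t\,,
\end{equation}
where $x_t=\hT_{t-1}^\top(\cA\phi_{t-1}+Dr_t)-r_t$ is $\cF_{t-1}$-measurable. Finally, let $P_t^\Lambda=(G_t+\Lambda I)^{-1}$.

\begin{claim}[Typical sizes]
\label{claim:typical}
The following hold for most $t$.
\begin{enumerate}
\item[(a)] $\|w_t\|\le C$ and $\lambda_t+\|e_t\|^2+\|v_t\|^2\le C/t$. The right-hand side of \eqref{eq:response} has norm at most $C/t$.
\item[(b)] $\pi_t\le C/t$, $\|q_t\|\le C/t$, and $\|Z_t\|\le Cb/\sqrt t$.
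\item[(c)] $\|q_s-K^\top P^\Lambda_{t-k+1}\phi_s^\circ\|\le C(\log T)^{-1/4}/t$ for $t-k<s\le t$.
\end{enumerate}
\end{claim}

\begin{proof}
(a) The law of large numbers gives $\sum_{t\in\cI}\|w_t\|^2/t\le C\log T$. Together with Claim~\ref{claim:energy} and Markov's inequality, this bounds $w_t$, $\lambda_t$, and $e_t$. For most $t$ and all $t-k\le s<t$, we then have $P_{s+1}\preceq2P_t$ and
\[
\|(\Theta_{s+1}-\Theta_s)^\top\phi_t\|=\|e_s+\eps_s\|\,|\phi_s^\top P_{s+1}\phi_t|\le C\sqrt{\lambda_s\lambda_t}\le C/t\,.
\]
This bounds the right-hand side of \eqref{eq:response}, and also $v_t-e_t=(\Theta_t-\Theta_{t-k+1})^\top\phi_t$.

(b) The matrix $P_t$ is $\cF_{t-1}$-measurable. By \eqref{eq:loop}, $P_t^{1/2}(\phi_t-Dv_t)$ equals $P_t^{1/2}Kw_t$ plus an $\cF_{t-1}$-measurable vector. Claim~\ref{claim:smallball} gives $\pi_t\le C(\lambda_t+\|v_t\|^2)\le C/t$ for most $t$. The bound on $q_t$ follows from \eqref{eq:q}. The bound on $Z_t$ follows by applying Claim~\ref{claim:smallball} to $Z_{t-1}w_t+x_t$ in \eqref{eq:response}.

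(c) Let $\lambda_s^\Lambda=\phi_s^\top P_s^\Lambda\phi_s\le\lambda_s$. Telescoping determinants gives
\[
\sum_{s\le T}\log\frac{1+\lambda_s}{1+\lambda_s^\Lambda}\le\log\det(I+\Lambda P_0)\le C\sqrt{\log T}\,.
\]
So $\lambda_s-\lambda_s^\Lambda\le C/(s\sqrt{\log T})$ for most $s$. Similarly, $\|\phi_s^v\|^2\le CR_{T+1}/s$ for most $s$. Since $0\preceq P_s-P_s^\Lambda\preceq P_s$, Cauchy--Schwarz gives
\[
\|K^\top(P_s-P_s^\Lambda)\phi_s\|^2\le\pi_s(\lambda_s-\lambda_s^\Lambda),
\qquad
\|K^\top P^\Lambda_{t-k+1}\phi_s^v\|^2\le\pi_{t-k+1}\|\phi_s^v\|^2/\Lambda\,.
\]
For most $t$, both errors are within the stated bound. It remains to replace $q_s$ by $K^\top P_s\phi_s=(1+\lambda_s)q_s$, and $P_s^\Lambda$ by $P^\Lambda_{t-k+1}$. For most $t$ we have $0\preceq P_{t-k+1}^\Lambda-P_s^\Lambda\preceq(C/t)P_s^\Lambda$, so each replacement costs at most $C/t^2$.
\end{proof}

\subsection{The error matrix is rarely close to singular}

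On a logarithmic time scale, the rescaled matrix $Z_t$ moves like a nondegenerate diffusion whose drift is bounded on average. Such a process cannot linger near the zero set of a function unless the gradient of the function is small there too. We apply this observation to the leading principal minors, one after the other.

\begin{proposition}[Smallest singular value]
\label{prop:singular}
For all large calm $T$,
\[
\mu\bigl\{t:\sigma_{\min}(Z_t)\ge c\,b^{-2^{m+1}}t^{-1/2}\bigr\}\ge3/4\,.
\]
\end{proposition}

\begin{proof}
\emph{Step 1: Martingale decomposition.}
Write $t'=t-k+1$. Then $Z_{t+1}=Z_t+(e_{t'}+\eps_{t'})q_{t'}^\top$. The $\eps_s$ are correlated across time, so we add in the part of the pending updates that is already known:
\[
\bar Z_t=Z_t+\sum_{t'\le s<t}\E[\eps_s\mid\cF_t]\,q_s^\top\,.
\]
By Claim~\ref{claim:typical}, $\|\bar Z_t-Z_t\|\le C/t$ for most $t$. By \eqref{eq:predictor},
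\[
\bar Z_{t+1}=\bar Z_t+e_{t'}q_{t'}^\top+\sum_{l<k}F_{k-1-l}\,w_{t+1}q_{t-l}^\top\,.
\]
Let $Y_t=\bar Z_t/(M\sqrt{\pi_{t'}})$, which is $\cF_t$-measurable. Here $M=Cb\ge1$, with $C$ chosen by Claim~\ref{claim:typical}(b) so that
\begin{equation}
\label{eq:ball}
\mu\{t:\|Y_t\|>1\}\le1/12\,.
\end{equation}
Then $Y_{t+1}=\sigma_t(Y_t+O_t+N_t)$, where
\[
\sigma_t=\sqrt{\frac{\pi_{t'}}{\pi_{t'+1}}},
\qquad
O_t=\frac{e_{t'}q_{t'}^\top}{M\sqrt{\pi_{t'}}},
\qquad
N_t=\frac{\sum_{l<k}F_{k-1-l}w_{t+1}q_{t-l}^\top}{M\sqrt{\pi_{t'}}}\,.
\]
We have $1\le\sigma_t^2\le1+\lambda_{t'}$, and \eqref{eq:q} gives
\[
\|O_t\|\le\gamma_{t'}+\frac{\|e_{t'}\|^2}{1+\lambda_{t'}},
\qquad
\|N_t\|^2\le C\|w_{t+1}\|^2\sum_{l<k}\gamma_{t-l}\,.
\]
The terms $\log\sigma_t$ telescope. With Claim~\ref{claim:energy} and \eqref{eq:ville}, we conclude that
\begin{equation}
\label{eq:drift}
\sum_{t\in\cI}\bigl(\log\sigma_t+\|O_t\|+\|N_t\|^2\bigr)\le C\log T\,.
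\end{equation}

\emph{Step 2: Occupation bound.}
Fix a smooth, compactly supported function $h$ on $m\times m$ matrices. Its first two derivatives are bounded, and $|h(\sigma Y)-h(Y)|\le C\log\sigma$ for $\sigma\ge1$. By Taylor's theorem and \eqref{eq:drift},
\[
h(Y_{t+1})=h(Y_t)+\xi_t+\chi_t,
\qquad
\sum_{t\in\cI}|\chi_t|\le C\log T\,,
\]
where
\[
\xi_t=\langle\nabla h(Y_t),N_t\rangle=\frac{\zeta_t^\top w_{t+1}}{M\sqrt{\pi_{t'}}},
\qquad
\zeta_t=\sum_{l<k}F_{k-1-l}^\top\nabla h(Y_t)\,q_{t-l}\,.
\]
Let $\delta\in(0,1]$ be a deterministic function of $b$, and let $f(x)=\sqrt{x^2+\delta^2}$. This function is convex and $1$-Lipschitz, and $f''\ge1/(12\delta)$ on $[-2\delta,2\delta]$. Therefore
\[
f(h(Y_{t+1}))\ge f(h(Y_t))+f'(h(Y_t))\,\xi_t
+\frac{\min\{\xi_t^2,\delta^2\}}{24\delta}\mathbf 1\{|h(Y_t)|\le\delta\}-|\chi_t|\,.
\]
The vector $\zeta_t$ is $\cF_t$-measurable, and $\|\zeta_t\|^2/\pi_{t'}\le C\sum_{l<k}\gamma_{t-l}$. Apply \eqref{eq:ville} with failure probability $T^{-3}$ for each value of $b$. It gives $\sum_{t\in\cI}f'(h(Y_t))\xi_t\ge-C\log T$ for large calm $T$. Since $f\circ h$ is bounded, summing yields
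\begin{equation}
\label{eq:occupation}
\sum_{t\in\cI}\min\{\xi_t^2,\delta^2\}\,\mathbf 1\{|h(Y_t)|\le\delta\}\le C\delta\log T\,.
\end{equation}

\emph{Step 3: The increments are nondegenerate.}
We show that, for most $t$,
\begin{equation}
\label{eq:elliptic}
|\xi_t|\ge\frac{c\|\nabla h(Y_t)\|-Ct^{-1/2}}{M\sqrt t}\,.
\end{equation}
Let $H=\nabla h(Y_{t-k})$. In round $s$, the gradient changes by at most $C(\log\sigma_s+\|O_s\|+\|N_s\|)$. So $\|\nabla h(Y_t)-H\|\le Ct^{-1/2}$ for most $t$. By Claim~\ref{claim:typical}, the vector
\[
\tilde\zeta_t=\sum_{l<k}F_{k-1-l}^\top HK^\top P_{t'}^\Lambda\phi_{t-l}^\circ
\]
then satisfies $\|\zeta_t-\tilde\zeta_t\|\le Ct^{-3/2}+C\|H\|(\log T)^{-1/4}/t$ for most $t$.

Both $H$ and $P^\Lambda_{t'}$ are $\cF_{t-k}$-measurable. Up to an $\cF_{t-k}$-measurable vector, $\tilde\zeta_t$ thus equals $\sum_{j<k}J_jw_{t-j}$, where
\[
J_j=\sum_{l\le j}F_{k-1-l}^\top HQ_{j-l},
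\qquad
Q_i=K^\top P_{t'}^\Lambda\cA^iK\,.
\]
The columns of $\cA^iK$ lie in the range of $\Pi$, and $K^\top K\succeq I$. So \eqref{eq:sandwich} gives $\|Q_i\|\le C/t$ and $Q_0\succeq(c/t)I$. Solving the triangular system for $l=0,1,\dots,k-1$ in turn gives $\|F_{k-1-l}^\top H\|\le Ct\max_j\|J_j\|$. Since $F_0=I$, the last of these inequalities says that $\max_j\|J_j\|\ge c\|H\|/t$.

Two applications of Claim~\ref{claim:smallball} now give $\|\tilde\zeta_t\|\ge c\|H\|/t$ and $|\zeta_t^\top w_{t+1}|\ge c\|\zeta_t\|$ for most $t$. Together with $\pi_{t'}\le C/t$, this proves \eqref{eq:elliptic}.

\emph{Step 4: Induction over minors.}
Let $\Delta_j(Y)$ be the leading principal minor of order $j$, with $\Delta_0=1$. Set $\delta_0=1$ and $\delta_j=c_1\delta_{j-1}^2/M^2$, for a small constant $c_1$. Since $b\le\log T$, every $\delta_j$ is at least a fixed negative power of $\log T$. For $1\le j\le m$, consider
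\[
\cI_j=\bigl\{t\in\cI:\ \|Y_t\|\le1,\ |\Delta_{j-1}(Y_t)|\ge\delta_{j-1},\ |\Delta_j(Y_t)|<\delta_j\bigr\}\,.
\]
Take $h$ equal to $\Delta_j$ on $\{\|Y\|\le2\}$. As $\partial\Delta_j/\partial Y_{jj}=\Delta_{j-1}$, we have $\|\nabla h(Y_t)\|\ge\delta_{j-1}$ on $\cI_j$. By \eqref{eq:elliptic},
\[
\min\{\xi_t^2,\delta_j^2\}\ge\frac{c\,\delta_{j-1}^2}{M^2t}
\]
on $\cI_j$, outside a set of measure $1/(24m)$. Inserting this into \eqref{eq:occupation} with $\delta=\delta_j$ gives
\[
\mu(\cI_j)\le\frac1{24m}+\frac{CM^2\delta_j}{\delta_{j-1}^2}=\frac1{24m}+Cc_1\,.
\]
The constant $C$ does not depend on $c_1$, so we can ensure that $\mu(\cI_j)\le1/(12m)$.

By \eqref{eq:ball}, outside a set of measure $1/6$ we have both $\|Y_t\|\le1$ and $|\det Y_t|\ge\delta_m$. There, $\sigma_{\min}(Y_t)\ge\delta_m\ge cb^{-2^{m+1}}$. To finish, use $\pi_{t'}\ge c/t$ and the fact that $\|\bar Z_t-Z_t\|\le C/t$ outside a set of measure $1/12$.
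\end{proof}

\subsection{From fluctuation to information}

Because $Z_t$ is nondegenerate in every direction, it does not matter how the inverse gain estimate rotates it.

\begin{proposition}[Logarithmic information]
\label{prop:information}
For all large calm $T$,
\[
\lambda_{\min}(G_{\lfloor T/2\rfloor})\ge c\,b^{-\omega}\log T\,.
\]
\end{proposition}

\begin{proof}
Let $\cN=\ker\Pi$. Take a deterministic $T^{-1/3}$-net of the unit sphere of $\cN$ with at most $T^d$ points, and fix a point $\psi$ of the net. Let $f_i=(\cA^iD)^\top\psi$. By Claim~\ref{claim:loop} and compactness, $\max_{i<d}\|f_i\|\ge c_0$ for a constant $c_0$ that does not depend on $\psi$.

Set $\tau=c_2b^{-(2^{m+1}+1)}$ for a small constant $c_2\le1$. Let $i<d$ be the first index with $\|f_i\|\ge c_0\tau^{d-1-i}$. Then $\|f_j\|\le\tau\|f_i\|$ for $j<i$. Since $\psi^\top\phi_t^w=0$,
\begin{equation}
\label{eq:filter}
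\psi^\top\phi_{t+i}=\|f_i\|\,(\nu^\top v_t+a_t)+\sum_{j<i}f_j^\top v_{t+i-j}\,,
\end{equation}
where $\nu=f_i/\|f_i\|$ and $a_t$ is $\cF_{t-1}$-measurable.

Let $z_t=(B_0\hB_{t-1}^{-1})^\top\nu$ and $\bar z_t=z_t/\|z_t\|$. These vectors are $\cF_{t-1}$-measurable, and $\|z_t\|\ge c/b$. Multiply \eqref{eq:response} by $\bar z_t^\top$. By Claims~\ref{claim:typical}(a) and~\ref{claim:smallball}, for most $t$,
\[
\frac{|\nu^\top v_t+a_t|}{\|z_t\|}
\ge\Bigl|\bar z_t^\top Z_{t-1}w_t+\bar z_t^\top x_t-\frac{a_t}{\|z_t\|}\Bigr|-\frac Ct
\ge c\,\sigma_{\min}(Z_{t-1})-\frac Ct\,.
\]
Also, for most $t$, the last sum in \eqref{eq:filter} is at most $C\tau\|f_i\|/\sqrt t$ in absolute value. By Proposition~\ref{prop:singular}, if $c_2$ is small enough, then on a set of measure at least $1/2$,
\[
|\psi^\top\phi_{t+i}|\ge\frac{\|f_i\|}{\sqrt t}\bigl(c\,b^{-(2^{m+1}+1)}-C\tau\bigr)\ge\frac{c_0\tau^d}{\sqrt t}\,.
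\]
Squaring and summing gives $\psi^\top G_{n^2+d}\,\psi\ge cb^{-\omega}\log T$. This holds for all points of the net at once, by the uniformity in Claim~\ref{claim:smallball}.

Now let $\psi'$ be any unit vector. If $\|\Pi\psi'\|\ge T^{-1/3}$, then \eqref{eq:design} gives
\[
\psi'^\top G_{\lfloor T/2\rfloor}\psi'\ge\frac{cT^{1/3}}{1+R_T}\ge\log T\,.
\]
Otherwise, $\psi'$ is within $3T^{-1/3}$ of a point $\psi$ of the net. By \eqref{eq:sandwich}, $\|G_{n^2+d}^{1/2}(\psi'-\psi)\|^2\le CT^{-1/6}$, which is negligible compared to $b^{-\omega}\log T$. Since $G_{\lfloor T/2\rfloor}\succeq G_{n^2+d}$, the proposition follows.
\end{proof}

\section{The regulator is stable, optimal, and consistent}
\label{sec:main}

At a calm horizon, the information far exceeds the weighted error, so the estimate is accurate. An accurate estimate makes the next horizon calm as well.

\begin{theorem}[Self-tuning with an unknown gain matrix]
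\label{thm:main}
Assume (A1)--(A3). For every dimension $m$, every delay $k$, and every initialization with $G_0\succ0$ and $\Theta_0^\top U$ invertible, the self-tuning regulator almost surely satisfies
\[
R_T=O(\log T),
\qquad
\liminf_{T\to\infty}\frac{\lambda_{\min}(G_T)}{\log T}>0,
\qquad
\|\Theta_T-\Theta\|^2=O\Bigl(\frac{\log\log T}{\log T}\Bigr)\,.
\]
Moreover, it is stable and attains the minimum tracking variance:
\[
\sum_{t<T}\bigl(\|y_t\|^2+\|u_t\|^2\bigr)=O(T),
\qquad
\frac1T\sum_{t<T}(y_{t+k}-r_t)(y_{t+k}-r_t)^\top\longrightarrow\sum_{i<k}F_i\Sigma F_i^\top\,.
\]
\end{theorem}

\begin{proof}
Let $T$ be large and calm. By \eqref{eq:V}, $V_t\le C(\log T)^\alpha$ for all $t\le T+1$. Since $G_t\succeq G_0$, we may take $b=\lceil(\log T)^\alpha\rceil$ in Proposition~\ref{prop:information}. By the choice of $\alpha$,
\begin{equation}
\label{eq:accurate}
\|\hT_{T+1}-\Theta\|^2\le\frac{V_{T-k+2}}{\lambda_{\min}(G_{T-k+2})}\le C(\log T)^{\alpha+\alpha\omega-1}=C(\log T)^{-1/2}\,.
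\end{equation}
Hence $\|v_{T+1}\|\le C(\log T)^{-1/4}|\phi_{T+1}|$. Substituting into \eqref{eq:contract} gives
\[
|\phi_{T+1}|\le\frac{1+\rho}2|\phi_T|+C\sqrt{\log T}\,,
\]
and so $X_{T+1}\le\max\{X_T,C\sqrt{\log T}\}$. In particular, $T+1$ is calm.

Proposition~\ref{prop:calm} supplies a calm horizon beyond all the random thresholds used so far. By induction, every large $T$ is calm and $X_T=O(\sqrt{\log T})$. By \eqref{eq:accurate}, $\Theta_T\to\Theta$. We can therefore apply Proposition~\ref{prop:information} again with $b=\lceil\|B_0\|\rceil+1$, which gives $\lambda_{\min}(G_T)\ge c\log T$ for large $T$. Claim~\ref{claim:energy} gives $R_T=O(\log^3T)$. Then \eqref{eq:V} gives $V_T=O(\log\log T)$, and the parameter bound follows.

It remains to sharpen the regret bound. The bounds on $X_T$ and $\lambda_{\min}(G_T)$ show that $\phi_t^\top P_{t-k+1}\phi_t=O(1)$. In particular $\lambda_t=O(1)$, so $\sum_{t<T}\|e_t\|^2=O(\log T)$ by Claim~\ref{claim:energy}. Moreover,
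\[
\|v_t-e_t\|\le\sum_{t-k<s<t}\|e_s+\eps_s\|\,|\phi_s^\top P_{s+1}\phi_t|
=O\Bigl(\sum_{t-k<s<t}\sqrt{\gamma_s}\,\|e_s+\eps_s\|\Bigr)\,.
\]
The squares of these terms sum to $O(\log T)$, again by Claim~\ref{claim:energy}. Hence $R_T=O(\log T)$.

Stability follows from \eqref{eq:design}, which now gives $\tr G_T=O(T)$. The last limit follows from $y_{t+k}-r_t=\eps_t+v_t$, the law of large numbers, and Cauchy--Schwarz.
\end{proof}

\begin{remark}[Tightness]
If $r_t\equiv0$, then $\sum_{t<T}\|\Theta^\top\phi_t\|^2=R_T=O(\log T)$. Since $\Theta$ has rank $m$, the $m$ smallest eigenvalues of $G_T$ are then exactly of order $\log T$.
\end{remark}

For unit delay, the same estimates determine the leading term of the regret. This extends the logarithm law of \citet{guo1995} to the unmodified multivariable regulator.

\begin{corollary}[Logarithm law]
\label{cor:law}
If $k=1$, then almost surely
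\[
\frac{R_T}{\log\det\Gamma_T}\longrightarrow\tr\Sigma\,.
\]
In particular, if $r_t\equiv0$, then $R_T/\log T\to\rank(\Pi)\tr\Sigma$.
\end{corollary}

\begin{proof}
By \eqref{eq:design}, $\|\Pi P_t\Pi\|=O(\log t/t)$. Also $\|\phi_t^w\|^2=O(\log t)$. Hence both $\|P_t^{1/2}\phi_t^w\|$ and $\|(\Theta_t-\Theta)^\top\phi_t^w\|\le\sqrt{V_t}\,\|P_t^{1/2}\phi_t^w\|$ tend to zero. Since $\Theta_t\to\Theta$, it follows that
\[
\|v_t\|\le o(1)\Bigl(1+\max_{s\le t}\|v_s\|\Bigr)\,.
\]
So $v_t$ is bounded, and with it $\phi_t^r+\phi_t^v$. As $P_t\to0$, we get $\lambda_t\to0$. Thus $\sum_{t<T}\gamma_t\sim\log\det G_T$. By \eqref{eq:design}, $\log\det G_T=\log\det\Gamma_T+O(\log\log T)$, while $\log\det\Gamma_T\ge\log T$.

Now sum \eqref{eq:energy}, in which $e_t=v_t$ and $\eps_t=w_{t+1}$. By the martingale strong law, $\sum_{t<T}\gamma_t\|w_{t+1}\|^2\sim\tr\Sigma\sum_{t<T}\gamma_t$, and the cross terms sum to $o(R_T)+O(1)$. Since $V_T=o(\log T)$, the first limit follows. If $r_t\equiv0$, then $\phi_t^r$ decays geometrically and $\log\det\Gamma_T=\rank(\Pi)\log T+O(1)$.
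\end{proof}

\section{Conclusion}

Plain least squares learns to control a multivariable minimum-phase system with no prior knowledge of its gain matrix. The noise takes over the two tasks usually assigned to safeguards. It keeps the estimated gain from creeping up on a singular matrix, and it keeps the estimation error fluctuating in every direction. The resulting information is only logarithmic, but that is enough, since the weighted error it has to overcome is doubly logarithmic.

Our guarantees are asymptotic and hold along almost every trajectory. They do not bound the expected regret or the length of the initial transient, and safeguards may well improve both. We also assume white noise, a known delay common to all inputs, and a reference that is fixed in advance. The proof does not cover colored noise, unequal delays, or references that react to the learner.

\end{document}
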